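# The Bregman Proximal Step on Positive Definite Matrices Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of the proximal point method with Bregman distances of Papa Quiroz and Oliveira asks for a global minimizer of a regularized objective. We bound from below the worst-case cost of one such step on the Hadamard manifold of $n\times n$ positive definite matrices. The objective is the squared distance to a convex set, so one metric projection gives the classical proximal step. Let $n\ge5$, and fix any approximation factor and any Bregman function whose zone is the whole manifold. At a suitable starting point, and for small regularization parameters, approximating the Bregman step takes $\Omega(2^n/\sqrt n)$ calls to a projection oracle. For kernels $\operatorname{tr}\psi(\log X)$, with $\psi$ strictly convex and $C^1$, every constant factor is NP-hard to achieve, even with bounded condition numbers. For the kernel $\frac12d^2(I,\cdot)$ and starting points of condition number at most a large constant $\kappa$, a factor of order $\log\kappa/(\log\log\kappa)^2$ is NP-hard, while the classical step achieves $4+3\log\kappa$.

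**Keywords:** Proximal point algorithms, Bregman distances, positive definite matrices, oracle complexity, hardness of approximation.

## 1 Introduction

Consider the problem
$$\min_{x\in M}f(x),$$
where $f$ is a convex function on a Hadamard manifold $M$. Papa Quiroz and Oliveira [15] attach to a strictly convex function $h$ the Bregman distance
$$D_h(x,y)=h(x)-h(y)-\langle \operatorname{grad}h(y),\exp_y^{-1}x\rangle_y ,$$
and study the iteration
$$x^k\in\arg\min_{x\in M}\{f(x)+\lambda_kD_h(x,x^{k-1})\},\tag{1.1}$$
called the PBD algorithm. The classical method of Ferreira and Oliveira [7] has $\frac12d^2$ in place of $D_h$.

In [15] the subproblem (1.1) is treated as convex, on the grounds that $x\mapsto\langle v,\exp_y^{-1}x\rangle$ is affine. That assertion fails in general [5, 11, 17], and it holds for all $v$ only on flat manifolds [11]. These corrections do not say how hard (1.1) is. Nor do they exclude that a well chosen $h$ compensates for the defect. The same regularization remains in use, see for example [16]. The lower bounds of [4, 8] concern the minimization of convex functions, and we know of no complexity lower bound for (1.1).

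Here we study this question on the manifold of positive definite matrices, which is the only curved example in [15]. For a compact convex set $K$, a point $Y$ and $\lambda>0$, put
$$F(X)=d^2(X,K)+\lambda D_h(X,Y).\tag{1.2}$$
We call $X$ a *$\rho$-step* if $F(X)\le\rho\inf F$. We obtain three results.

1. Let $n\ge5$. For **every** Bregman function with zone $M$ and every $\rho$, there is a point $Y$ at which, for small $\lambda$, a $\rho$-step requires $\Omega(2^n/\sqrt n)$ metric projections onto $K$ in the worst case. The bound covers randomized methods that know $h$ completely (Theorem 6.1).
2. If $h(X)=\operatorname{tr}\psi(\log X)$ with $\psi$ strictly convex and $C^1$, then finding a $\rho$-step is NP-hard for every constant $\rho>1$. The parameter $\lambda$ and the bounds on the spectra depend only on $\psi$ and $\rho$ (Theorem 6.2).
3. For $h=\frac12d^2(I,\cdot)$ and $Y$ of condition number at most $\kappa$, the classical step is a $(4+3\log\kappa)$-step. For large $\kappa$, improving this factor by more than $O((\log\log\kappa)^2)$ is NP-hard (Theorem 7.1).

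These are worst-case statements about the global minimization in (1.1). They do not cover the variant [14], which accepts stationary points of the subproblem.

Section 2 collects facts on positive definite matrices. Section 3 proves a rigidity property of convex functions. In Section 4 we use it to show that all Bregman distances behave alike at certain distant points. Section 5 constructs flats on which minimizing such a distance amounts to maximizing a convex function. The lower bounds are in Section 6 and the comparison with the classical step is in Section 7. Examples and conclusions follow.

## 2 Some Tools on Positive Definite Matrices

For the basic facts below see [2, Chapter 6] and [3, Chapter II.10].

From now on $M=\mathcal S^n_{++}$, with the metric $\langle U,W\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}W)$. The maps $X\mapsto GXG^T$, with $G$ invertible, and $X\mapsto X^{-1}$ are isometries. The geodesics are the curves $s\mapsto Ge^{sW}G^T$ with $W$ symmetric, and $d(I,X)=\|\log X\|$ in the Frobenius norm. The map $t\mapsto G\operatorname{diag}(e^{t_1},\dots,e^{t_n})G^T$ embeds $\mathbb R^n$ isometrically, and its image is called a *flat*.

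The function $\log\det$ is affine along geodesics, so $M_1=\{X:\det X=1\}$ is totally geodesic. The distance is jointly convex. Each point $X$ has a unique nearest point $P_KX$ in a nonempty closed convex set $K$.

We write $\mu_1(X)\ge\dots\ge\mu_n(X)$ for the eigenvalues, $\kappa(X)=\mu_1/\mu_n$ for the condition number, and $X_{[k]}$ for the leading $k\times k$ block. Every $X\in M$ has a unique factorization
$$X=L\operatorname{diag}(e^{\pi_1(X)},\dots,e^{\pi_n(X)})L^T$$
with $L$ unit lower triangular, and $\pi_1+\dots+\pi_k=\log\det X_{[k]}$.

**Lemma 2.1** *The maps $X\mapsto\log X$, $X\mapsto(\log\mu_i(X))_i$ and $X\mapsto\pi(X)$ are 1-Lipschitz for the Euclidean norms.*

**Proof.** The first assertion is the exponential metric increasing property [2, Chapter 6]. The second follows from the Gel'fand–Naimark inequalities [1, Section III.4].

For the third, let $X=LDL^T$ vary along a curve, with $D$ diagonal. The speed of the curve is the norm of
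$$D^{-1/2}\big(L^{-1}\dot LD+\dot D+D\dot L^TL^{-T}\big)D^{-1/2}.$$
Since $L^{-1}\dot L$ is strictly lower triangular, the diagonal of this matrix is $\dot\pi$. ■

By a *direction* we mean a matrix $V=\operatorname{diag}(v_1,\dots,v_n)$ with $v_1\ge\dots\ge v_n$, $\operatorname{tr}V=0$ and $\|V\|=1$. Define
$$b_V(X)=\sum_iv_i\pi_i(X),\qquad B_V(X)=b_V(X)-\operatorname{tr}(V\log X),$$
$$B_k(X)=\log\det X_{[k]}-\operatorname{tr}(\log X)_{[k]}.$$
The functions $B_k$ do not change when $X$ is multiplied by a positive scalar, and $B_n=0$. Summation by parts gives, for any real numbers $w_i$,
$$\sum_iw_i\big(\pi_i(X)-(\log X)_{ii}\big)=\sum_{k<n}(w_k-w_{k+1})B_k(X).\tag{2.1}$$

The next lemma is the classical formula for Busemann functions.

**Lemma 2.2** *For every direction $V$, $\ \lim_{R\to\infty}\big(d(e^{-RV},X)-R\big)=b_V(X)$.*

**Proof.** Group the coordinates according to the distinct values of $v_i$. Write $X=LWL^T$, with $W$ block diagonal and $L$ block unit lower triangular. Then $e^{RV/2}L^{-1}e^{-RV/2}\to I$, so $d(L^{-1}e^{-RV}L^{-T},e^{-RV})\to0$. As $W$ commutes with $V$,
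$$d(e^{-RV},X)=\|RV+\log W\|+o(1)=R+\operatorname{tr}(V\log W)+o(1).$$
Finally, $\operatorname{tr}(V\log W)=b_V(X)$. ■

**Lemma 2.3** *Let $Z=\begin{pmatrix}A&C^T\\ C&D\end{pmatrix}$ be positive definite, with $A=Z_{[k]}$. Suppose that $A\succeq aI$, $D\preceq\delta I$ and $A-C^TD^{-1}C\succeq A/c$, where $a,\delta>0$ and $c\ge1$. Then*
$$0\preceq\log A-(\log Z)_{[k]}\preceq c\sqrt{\delta/a}\;I .$$
*In particular $B_k\ge0$ on $M$.*

**Proof.** From $\log Z=\int_0^\infty\big((1+s)^{-1}I-(Z+s)^{-1}\big)ds$ and block inversion,
$$\log A-(\log Z)_{[k]}=\int_0^\infty\Big[\big(A+s-C^T(D+s)^{-1}C\big)^{-1}-(A+s)^{-1}\Big]ds .$$
The integrand is positive semidefinite. Since $(D+s)^{-1}\preceq\frac{\delta}{\delta+s}D^{-1}$, we have
$$C^T(D+s)^{-1}C\preceq\vartheta\,(A+s),\qquad\vartheta=\Big(1-\frac1c\Big)\frac\delta{\delta+s}.$$
So the integrand is at most
$$\frac{\vartheta}{1-\vartheta}(A+s)^{-1}\preceq\frac{c\,\delta}{(\delta+s)(a+s)}\,I.$$
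By the Cauchy–Schwarz inequality, the integral of the last coefficient is at most $c\sqrt{\delta/a}$. ■

## 3 Convex Functions Bounded on Horospheres

When $n\ge3$, the level sets of $b_V$ in $M_1$ contain complete geodesics, and this restricts convex functions severely. The use of asymptotic geodesics below is in the spirit of the rigidity theorem of Kleiner and Leeb [10] for convex sets in higher rank.

**Proposition 3.1** *Let $n\ge3$ and let $V$ be a direction. Suppose that $u:M_1\to\mathbb R$ is convex, Lipschitz, and bounded above on each level set of $b_V$. Then $u(X)=u(e^{b_V(X)V})$ for all $X\in M_1$.*

**Proof.** Let $L$ be unit lower triangular. Let $A,W$ be traceless diagonal matrices with $\operatorname{tr}(VW)=0$. The geodesic $s\mapsto Le^{A+sW}L^T$ lies in the level set $b_V=\operatorname{tr}(VA)$. A convex function on $\mathbb R$ that is bounded above is constant, so
$$u(Le^{A+sW}L^T)=u(Le^AL^T)\quad\text{for all }s.\tag{3.1}$$

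Fix $k<n$, and denote the matrix units by $E_{ij}$. The entries of $V$ are ordered and $n\ge3$, so $V$ is not a multiple of $E_{kk}-E_{k+1,k+1}$. Hence $W$ can be chosen with $W_{kk}<W_{k+1,k+1}$. For $U=I+cE_{k+1,k}$, with $c\in\mathbb R$, we then have
$$e^{-(A+sW)/2}\,U\,e^{(A+sW)/2}\to I\qquad(s\to+\infty).$$
Thus the distance between $LUe^{A+sW}(LU)^T$ and $Le^{A+sW}L^T$ tends to zero. By (3.1) and the Lipschitz property,
$$u\big(LUe^A(LU)^T\big)=u(Le^AL^T).$$

The matrices $U$ of this form generate the unit lower triangular group, so $u(Le^AL^T)=u(e^A)$. One more application of (3.1) gives $u(e^A)=u(e^{\operatorname{tr}(VA)V})$. ■

## 4 Bregman Distances at Distant Points

A Bregman function with zone $M$, in the sense of [15], is strictly convex and continuously differentiable on $M$. We use no other part of that definition. For $Y\in M_1$, let $\Gamma(Y)$ be the norm of the gradient at $Y$ of the restriction $h|_{M_1}$.

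**Proposition 4.1** *Let $n\ge3$ and let $h$ be a Bregman function with zone $M$. There are a direction $V$ and isometries $T_j$ of $M$ preserving $M_1$ with the following properties. The points $Y_j=T_jI$ satisfy $\Gamma(Y_j)>0$, and, with*
$$\Delta_j(X)=D_h(T_jX,Y_j)/\Gamma(Y_j),\qquad X\in M_1,$$
*we have:*

*i. $\liminf_j\min_C(\Delta_j-B_V)\ge0$ for every nonempty compact set $C\subset M_1$;*

*ii. $\limsup_j\Delta_j(X)\le B_V(X)-b_V(X)$ whenever $b_V(X)<0$;*

*iii. $v_i\le v_1-1/\sqrt n$ for the last $\lceil n/2\rceil$ indices $i$.*

**Proof.** Let $Y_j$ maximize $h$ on the ball $\{X\in M_1:d(I,X)\le j\}$. The gradient of $h|_{M_1}$ at $Y_j$ is not zero, for otherwise $Y_j$ would also be a minimizer and $h$ would be constant on the ball. So $Y_j$ lies on the boundary, and this gradient points radially outwards.

Write $Y_j=O_je^{jV_j}O_j^T$, with $O_j$ orthogonal and $V_j$ a direction. Pass to a subsequence along which $V_j\to V$.

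We first arrange **iii**. Let $\bar v=(v_1+v_n)/2$. At least $\lceil n/2\rceil$ entries of $V$ are $\le\bar v$, or at least that many are $\ge\bar v$. We may assume the former. Otherwise we work with the function $h(X^{-1})$ and the points $Y_j^{-1}$, and compose the resulting isometries with the inversion. Since $\operatorname{tr}V=0$,
$$1=\sum v_i^2\le\sum(v_i-\bar v)^2\le n(v_1-\bar v)^2,$$
which gives **iii**.

Now put
$$T_jX=O_je^{jV_j/2}Xe^{jV_j/2}O_j^T,\qquad g_j=\frac{h\circ T_j-h(Y_j)}{\Gamma(Y_j)},\qquad \ell_j(X)=\operatorname{tr}(V_j\log X).$$
On $M_1$, the function $g_j$ is convex, vanishes at $I$, and has gradient $V_j$ there. Hence $\Delta_j=g_j-\ell_j\ge0$.

Suppose that $b_V(X)<0$. By Lemma 2.2 there is $R>0$ with $d(e^{-RV},X)<R$. For large $j$,
$$d(I,T_jX)=d(e^{-jV_j},X)\le j-R+d(e^{-RV_j},X)<j .$$
So $g_j(X)\le0$ by the choice of $Y_j$. This proves **ii**.

For **i**, consider
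$$u_j(X)=\inf_{W\in M_1}\{g_j(W)+d(X,W)\}.$$
By Lemma 2.1, $\ell_j$ is 1-Lipschitz, so $\ell_j\le u_j\le g_j$. Each $u_j$ is 1-Lipschitz and vanishes at $I$. It is convex because $d$ is jointly convex. Along a further subsequence, $u_j$ converges uniformly on compact sets to a convex 1-Lipschitz function $u$.

The proof of **ii** shows that $u\le0$ where $b_V<0$. Along the curve $s\mapsto Le^{A-sV}L^T$, which has unit speed, $b_V$ decreases at unit rate. Therefore $u\le\max\{b_V,0\}$, and Proposition 3.1 gives
$$u(X)=u(e^{b_V(X)V})\ge\lim_j\ell_j(e^{b_V(X)V})=b_V(X).$$
Since $\Delta_j\ge u_j-\ell_j$, assertion **i** follows. ■

## 5 A Family of Flats

Let $m\ge2$ and $0<\varepsilon\le1$. In $\mathbb R^{m+1}$ take the basis
$$a_0=e_1-e_2,\qquad a_1=e_1+e_2,\qquad a_i=e_1+e_2+\varepsilon^{i-1}e_{i+1}\quad(2\le i\le m).$$
For positive weights $p=(p_0,\dots,p_m)$ define
$$Z_\varepsilon(p)=\sum_{i=0}^mp_ia_ia_i^T,\qquad q(p)=\log\cosh\Big(\frac12\log\frac{p_1+\dots+p_m}{p_0}\Big).$$
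The matrices $Z_\varepsilon(p)$ form a flat with coordinates $\log p_i$. In these coordinates the zero set of $q$ is a curved hypersurface.

**Lemma 5.1** *Let $c=6m(m+1)\max p_i/\min p_i$ and $Z=Z_\varepsilon(p)$. Then:*

*i. the eigenvalues of $Z$ lie between $\varepsilon^{2(m-1)}\min p_i/(2m)$ and $3(m+1)\max p_i$;*

*ii. $q(p)\le B_1(Z)\le q(p)+c^{3/2}\varepsilon$;*

*iii. $0\le B_k(Z)\le kc^{3/2}\varepsilon$ for $2\le k\le m$.*

**Proof.** We have $Z=EZ_1(p)E$ with $E=\operatorname{diag}(1,1,\varepsilon,\dots,\varepsilon^{m-1})$. Let $G$ be the matrix with columns $a_i$ for $\varepsilon=1$. Then $\|G\|^2\le3(m+1)$. The solution of $Gx=y$ is
$$x_0=\frac{y_1-y_2}2,\qquad x_1=\frac{y_1+y_2}2-\sum_{i\ge2}y_{i+1},\qquad x_i=y_{i+1}\quad(i\ge2),$$
so $\|G^{-1}\|^2=2m-1$. This gives **i**, and also $\kappa(Z_1(p))\le c$.

Fix $2\le k\le m$. The Schur complement condition of Lemma 2.3 holds for $Z_1(p)$ with this $c$. It is invariant under diagonal congruence, so it holds for $Z$. The form of $E$ lets us take $\delta/a\le c\varepsilon^2$. Hence
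$$0\preceq\log Z_{[k]}-(\log Z)_{[k]}\preceq c^{3/2}\varepsilon I,\tag{5.1}$$
where $\log Z_{[k]}$ is the logarithm of the block. Taking traces proves **iii**.

Put $P=p_1+\dots+p_m$. The block $S=Z_{[2]}$ has eigenvalues $2p_0$ and $2P$, with eigenvectors $e_1-e_2$ and $e_1+e_2$. Thus
$$\log S_{11}-(\log S)_{11}=\log\frac{p_0+P}{2\sqrt{p_0P}}=q(p).$$
Adding the $(1,1)$ entry of (5.1) for $k=2$ proves **ii**. ■

## 6 Complexity of the Proximal Step with Bregman Distances

### 6.1 The general case

We consider methods that know $h$, $Y$ and $\lambda$, have unlimited computing power, and may use randomness. They learn about $K$ from an oracle that returns $P_KX$ at any chosen $X\in M$.

For $f=d^2(\cdot,K)$, one call at $X$ gives $f(X)$, $\operatorname{grad}f(X)$ and a minimizer of $f$. It also gives the minimizer of $f+\frac\lambda2d^2(\cdot,X)$ for every $\lambda$: this point lies at the fraction $2/(2+\lambda)$ of the geodesic from $X$ to $P_KX$.

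The proof below uses the resisting oracle argument of Nemirovski and Yudin [13]. Its midpoint device is that of the hiding sets of Kaibel and Weltge [9].

**Theorem 6.1** *Let $n\ge5$, $m=\lceil n/2\rceil-1$, and let $h$ be a Bregman function with zone $M$. Given $\rho\ge1$ and an integer $Q>m$, put*
$$H=\binom{Q-1}{m-1},\qquad\alpha=\frac1{1000\sqrt n\,Q^4}.$$
*There are a point $Y\in M_1$, a number $\lambda_0>0$ and a family of $H$ compact convex sets, all contained in a ball of radius $O(n^4\log(\rho Q))$ about $Y$, with the following property. Let $0<\lambda\le\lambda_0$ and let $K$ be drawn uniformly from the family. Then a method that makes at most $k$ calls returns a point $X$ with*
$$F(X)\le\rho\inf F+\alpha\lambda\Gamma(Y)\tag{6.1}$$
*with probability at most $(k+1)/H$. The constant in the radius is absolute.*

For $Q=2m$ we have $H=\frac12\binom{2m}m\ge2^n/(16\sqrt n)$, and $\alpha$ is only polynomially small in $n$. For fixed $n$ and $Q\to\infty$, the number $H$ grows like $\alpha^{-(m-1)/4}$.

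**Proof.** *Step 1: sets in $\mathbb R^m$.* Let $\mathcal Z$ consist of the vectors $z=(\log(r_i/Q))_{i=1}^m$, where the $r_i$ are positive integers with sum $Q$. It has $H\ge2$ elements. Put
$$C_*=\Big\{t\in[-\log Q,0]^m:\ \sum e^{t_i}\le1-\frac1{4Q^2}\Big\},\qquad C_z=\operatorname{conv}(C_*\cup\{z\}).$$
Distinct $z,z'\in\mathcal Z$ differ in at least two coordinates. In each of these, $(\sqrt{r_i}-\sqrt{r_i'})^2\ge1/(4Q)$. Hence
$$\sum e^{(z_i+z_i')/2}=1-\frac1{2Q}\sum\big(\sqrt{r_i}-\sqrt{r_i'}\big)^2\le1-\frac1{4Q^2},$$
that is,
$$(z+z')/2\in C_*.\tag{6.2}$$

Write $p(t)=(1,e^{t_1},\dots,e^{t_m})$. Then $q(p(z))=0$ for $z\in\mathcal Z$. For $t\in C_*$,
$$q(p(t))\ge\log\cosh\frac1{8Q^2}\ge\frac1{192Q^4}.$$

*Step 2: embedding in $M_1$.* Take $V$ and $T_j$ from Proposition 4.1, and put
$$J=\{1\}\cup\{n-m,\dots,n-1\},\qquad\varepsilon=\frac{\alpha}{6\rho n(6Q^3)^{3/2}}.$$
For $(t,s)\in\mathbb R^m\times\mathbb R$, define $\Phi(t,s)\in M_1$ as follows. Its $J\times J$ block is $e^sZ_\varepsilon(p(t))$. Its $(n,n)$ entry is the reciprocal of the determinant of that block. Its remaining entries are those of $I$. The map $\Phi$ is an injective affine map into a flat, so it sends segments to geodesics.

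Let $w_1\ge\dots\ge w_{m+1}$ be the numbers $v_i$ with $i\in J$. Both $\pi$ and $\log$ are computed block by block, so (2.1) gives
$$B_V(\Phi(t,s))=\sum_{l=1}^m(w_l-w_{l+1})B_l\big(Z_\varepsilon(p(t))\big).$$
Here $w_1-w_2\ge1/\sqrt n$ by Proposition 4.1, iii, and $w_1-w_{m+1}\le2$. On the cube $[-\log Q,0]^m$, the constant $c$ of Lemma 5.1 is at most $6Q^3$. Therefore, for all $s$,
$$B_V(\Phi(t,s))\ge5\alpha\quad(t\in C_*),\qquad B_V(\Phi(z,s))\le\frac\alpha{3\rho}\quad(z\in\mathcal Z).\tag{6.3}$$

The function $s\mapsto b_V(\Phi(z,s))$ is affine, with slope $\sum_{i\in J}(v_i-v_n)\ge1/\sqrt n$. Let $s_z$ be the point where it equals $-\alpha/(3\rho)$, and let $\bar s=\max_z|s_z|$.

By Lemma 5.1, i, we have $d(I,\Phi(t,0))=O(n^2\log(\rho Q))$ on the cube. Since $|b_V|\le d(I,\cdot)$, it follows that $\bar s=O(n^{5/2}\log(\rho Q))$. Also $d(\Phi(t,s),\Phi(t,0))\le n|s|$. Hence $d(I,\Phi(t,s))=O(n^4\log(\rho Q))$ for $t$ in the cube and $|s|\le\bar s$.

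*Step 3: the instances.* For an index $j$ to be chosen, put $Y=Y_j$, $\Gamma=\Gamma(Y)$, and
$$K_*=T_j\Phi(C_*\times[-\bar s,\bar s]),\qquad K_z=T_j\Phi(C_z\times[-\bar s,\bar s]),\qquad X_z=T_j\Phi(z,s_z)\in K_z .$$
The family in the statement is $\{K_z\}_{z\in\mathcal Z}$. By (6.3) and Proposition 4.1, i and ii, we can fix $j$ so large that
$$D_h(\cdot,Y)\ge4\alpha\Gamma\ \text{ on }K_*,\qquad D_h(X_z,Y)\le\alpha\Gamma/\rho\ \text{ for all }z\in\mathcal Z.\tag{6.4}$$
By continuity and compactness, there is $\eta>0$ such that $D_h(X,Y)>3\alpha\Gamma$ whenever $d(X,K_*)<\eta$. Choose $\lambda_0$ with $2\lambda_0\alpha\Gamma<\eta^2$.

Say that $X$ *detects* $z$ if $d(X,K_z)<d(X,K_*)$. Suppose that $K=K_z$ and that $X$ satisfies (6.1). As $\inf F\le F(X_z)\le\lambda\alpha\Gamma/\rho$, we get $F(X)\le2\lambda\alpha\Gamma$. Both terms of $F$ are nonnegative, so $d(X,K_z)<\eta$ and $D_h(X,Y)\le2\alpha\Gamma$. The latter inequality forces $d(X,K_*)\ge\eta$. Thus every successful output detects $z$.

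*Step 4: a point detects at most one $z$.* Fix $X\in M$. The function $(t,s)\mapsto d^2(X,T_j\Phi(t,s))$ is smooth and convex. Let $(t^0,s^0)$ minimize it on $C_*\times[-\bar s,\bar s]$, and let $(\xi,\zeta)$ be its gradient there. Then
$$\xi\cdot(t-t^0)\ge0\ \text{ on }C_*,\qquad\zeta(s-s^0)\ge0\ \text{ on }[-\bar s,\bar s].$$
If $\xi\cdot(z-t^0)\ge0$, the same point is a minimizer on $C_z\times[-\bar s,\bar s]$, so $X$ does not detect $z$. By (6.2), the inequality $\xi\cdot(z-t^0)<0$ holds for at most one $z$.

*Step 5: counting.* Run a deterministic method with the oracle of $K_*$. Its queries and its output detect at most $k+1$ elements of $\mathcal Z$. For any other $z$, uniqueness of nearest points gives $P_{K_z}=P_{K_*}$ at each query. So the run on $K_z$ is identical, and its output fails by Step 3. Averaging over the random choices gives the result for randomized methods. ■

The proof also shows that the convexity of $D_h(\cdot,Y)$ asserted in [15] cannot be recovered up to a constant factor, whatever $h$ is chosen. The uniqueness of Bregman projections fails as well.

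**Corollary 6.1** *Let $n\ge5$, $\rho\ge1$, and let $h$ be a Bregman function with zone $M$. There is $Y\in M$ such that no quasiconvex function $\varphi$ satisfies $\varphi\le D_h(\cdot,Y)\le\rho\varphi$. Moreover, $Y$ has two $D_h$-projections onto some geodesic segment.*

**Proof.** For $z\ne z'$, the midpoint of $X_z$ and $X_{z'}$ lies in $K_*$. So (6.4) excludes such a $\varphi$. On the geodesic from $X_z$ to $X_{z'}$, take the component of $\{D_h(\cdot,Y)>2\alpha\Gamma\}$ that contains the midpoint. Its closure is a segment, and both endpoints are projections of $Y$ onto it. ■

### 6.2 The spectral case

Theorem 6.1 gives no bound on the distance from $I$ to $Y$. For the usual kernels, hard instances already occur among well conditioned matrices.

Let $\psi:\mathbb R\to\mathbb R$ be strictly convex and $C^1$, and let $h(X)=\operatorname{tr}\psi(\log X)$. Differentiating the trace gives
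$$\frac d{ds}h(Ce^{sW}C^T)\Big|_{s=0}=\operatorname{tr}\big(\psi'(\log(C^TC))\,W\big).\tag{6.5}$$
Hence, with $\tilde X=Y^{-1/2}XY^{-1/2}$,
$$D_h(X,Y)=h(X)-h(Y)-\operatorname{tr}\big(\psi'(\log Y)\log\tilde X\big).\tag{6.6}$$
Adding an affine function to $\psi$ does not change $D_h$.

An *instance* consists of a rational $Y\in M$, a rational $\lambda>0$ and a set
$$K=\{G\operatorname{diag}(c_12^{s_1},\dots,c_n2^{s_n})G^T:\ s\in\Pi\}.$$
Here $G$ is rational and invertible, the $c_i$ are positive rationals, and $\Pi$ is a polytope containing $0$, given by rational inequalities. We say that *the factor $\rho$ is NP-hard* if a polynomial time algorithm that returns a rational $\rho$-step would imply P = NP.

We use the following consequence of the PCP theorem, due to Feige [6, Proposition 2.1.2]. Consider 3CNF formulas in which each clause has three literals and each variable occurs in five clauses. There is $\gamma\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

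**Proposition 6.1** *Suppose that $\psi(0)=\psi'(0)=0$. Let $\kappa$ be the square of an integer, and let $\varepsilon\in(0,\frac12]$ be rational with $\kappa\varepsilon\ge2$. Put*
$$\Lambda=\psi'(\log\kappa),\qquad\omega=\max\{\psi(\log x):\varepsilon^2/80\le x\le2\},\qquad\theta=\frac{2\omega}\Lambda+2500\,\varepsilon .$$
*If $\rho>1$ and $\rho\theta\le\gamma/2500$, then the factor $\rho$ is NP-hard. This holds for any fixed rational $\lambda\in(0,\theta/\Lambda]$, on instances in which $Y$ has eigenvalues $1$ and $\kappa$ and the matrices of $K$ have their spectra in an interval $[a,b]\subset(0,\infty)$ depending only on $\kappa$ and $\varepsilon$.*

**Proof.** *The instance.* Use Section 5 with $m=2$. For $|t|\le1$ put
$$p(t)=\Big(\frac12,\frac{2^t}5,\frac{2^{-t}}5\Big),\qquad Z(t)=(1-\varepsilon)Z_\varepsilon(p(t)),\qquad Y_0=\operatorname{diag}(\kappa,1,1).$$
Direct evaluation gives
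$$q(p(\pm1))=0,\qquad q(p(t))\ge\frac1{250}\ \text{ for }|t|\le\frac13.\tag{6.7}$$

Take a formula with $\nu$ variables, and hence $5\nu/3$ clauses. For $t\in[-1,1]^\nu$, give the $i$th variable the value $t_i$ and its negation the value $-t_i$. Call $t$ *feasible* if in each clause the three values have sum at least $-1$. The origin is feasible, and so is the $\pm1$ vector of any satisfying assignment.

Let $n=3\nu$ and $Y=Y_0\oplus\dots\oplus Y_0$, and put
$$K=\big\{Y^{1/2}\big(Z(t_1)\oplus\dots\oplus Z(t_\nu)\big)Y^{1/2}:\ t\text{ feasible}\big\}.$$
This is an instance of polynomial size, in which $G$ is the direct sum of $\nu$ copies of $Y_0^{1/2}(a_0\ a_1\ a_2)$. The assertion about spectra follows from Lemma 5.1, i.

*An upper bound.* Let $t=\pm1$ and $X_0=Y_0^{1/2}Z(t)Y_0^{1/2}$. Then
$$1\le(1-\varepsilon)\kappa=(X_0)_{11}\le\mu_1(X_0)\le\operatorname{tr}X_0\le(1-\varepsilon)(\kappa+2)\le\kappa .$$
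So $\psi(\log\mu_1(X_0))\le\psi(\log\kappa)$. The other two eigenvalues are at most $2$, by interlacing with the lower $2\times2$ block. They are at least $\varepsilon^2/80$, by Lemma 5.1, i, and $Y_0\succeq I$.

Lemma 5.1, ii, with $c=180$, gives
$$-(\log Z(t))_{11}=B_1(Z(t))-\log(1-\varepsilon)\le2500\,\varepsilon .$$
By (6.6), $D_h(X_0,Y_0)\le\Lambda\theta$. Summing over the blocks, we find that for a satisfiable formula
$$\inf F\le\lambda\Lambda\theta\nu.\tag{6.8}$$

*A lower bound.* Let $\mathcal I=\{1,4,\dots,3\nu-2\}$. Using subscripts for principal submatrices, put
$$B_{\mathcal I}(X)=\log\det X_{\mathcal I}-\operatorname{tr}(\log X)_{\mathcal I}.$$
Up to a permutation of coordinates this is $B_\nu$. It is therefore nonnegative, and it is $2\sqrt\nu$-Lipschitz by Lemma 2.1.

For any $X\in M$, the inequality $\psi\ge0$, the convexity of $\psi$ and interlacing give
$$h(X)-h(Y)\ge\Lambda\sum_{i\le\nu}\big(\log\mu_i(X)-\log\kappa\big)\ge\Lambda\log\det\tilde X_{\mathcal I}.$$
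By (6.6),
$$D_h(X,Y)\ge\Lambda B_{\mathcal I}(\tilde X)\ge0.\tag{6.9}$$

*Decoding.* Given a rational $X\in M$, define $\tau\in\mathbb R^\nu$ by
$$\pi_{3i-1}(G^{-1}XG^{-T})=\log\frac{(1-\varepsilon)2^{\tau_i}}5 .$$
Declare the $i$th variable true when $\tau_i\ge0$. This only requires comparing ratios of rational determinants with $(1-\varepsilon)/5$, so it takes polynomial time.

Suppose that the formula is satisfiable and that $X$ is a $\rho$-step. Let $\delta=d(X,K)$, and let $t$ be the feasible vector corresponding to $P_KX$. By (6.8), (6.9) and $\lambda\Lambda\le\theta$,
$$B_{\mathcal I}(\tilde X)\le\rho\theta\nu,\qquad\delta^2\le\rho\theta^2\nu .$$
Lemma 5.1, ii, and the Lipschitz bound now give
$$\sum_iq(p(t_i))\le B_{\mathcal I}(\tilde X)+2\sqrt\nu\,\delta\le3\rho\theta\nu .$$
By (6.7), at most $750\rho\theta\nu$ indices have $|t_i|\le\frac13$.

Lemma 2.1 gives $(\log2)^2\|\tau-t\|^2\le\delta^2$. Since $\theta\le1$, at most $19\delta^2\le19\rho\theta\nu$ indices have $|\tau_i-t_i|\ge\frac13$.

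Call the indices of these two kinds *bad*. There are at most $769\rho\theta\nu<\gamma\nu/3$ of them. In a clause with no bad variable, feasibility forces some literal to have value greater than $\frac13$, and the decoded assignment makes that literal true. So fewer than $5\gamma\nu/3$ clauses are violated, which is less than a fraction $\gamma$. Counting the violated clauses therefore distinguishes the two cases of Feige's problem. ■

**Theorem 6.2** *Let $\psi:\mathbb R\to\mathbb R$ be strictly convex and $C^1$, and let $h(X)=\operatorname{tr}\psi(\log X)$. Every constant factor $\rho>1$ is NP-hard. This holds on instances in which $\lambda$ is fixed and the spectra of $Y$ and of all matrices of $K$ lie in a fixed compact subinterval of $(0,\infty)$, both depending only on $\psi$ and $\rho$.*

**Proof.** The inversion, and multiplication by a rational number $e^a$, are isometries that send instances to instances. They allow us to replace $\psi(s)$ by $\psi(-s)$, or by
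$$\psi_a(s)=\psi(a+s)-\psi(a)-\psi'(a)s .$$
Fix a rational $\varepsilon>0$ with $2500\varepsilon\le\gamma/(5000\rho)$. By Proposition 6.1, it suffices to make $\omega/\Lambda$ arbitrarily small with $\kappa\ge2/\varepsilon$.

If $\psi'$ is unbounded, we may assume that it is unbounded above. We then use $\psi_0$ and let $\kappa\to\infty$.

If $\psi'$ is bounded, we use $\psi_a$ with $a\to-\infty$ and $\kappa\ge e^{-2a}$. Then $\omega\to0$, because $\psi'$ has a finite limit at $-\infty$. Meanwhile $\Lambda\ge\psi'(-a)-\psi'(a)$ stays bounded away from zero. ■

The reduction uses only finitely many rational constants that depend on $\psi$. So $\psi$ need not be computable.

## 7 Comparison with Riemannian Distances

In this section $h=\frac12d^2(I,\cdot)$, which corresponds to $\psi(s)=s^2/2$.

The curvature operator in the direction of a symmetric matrix with eigenvalues $y_i$ has eigenvalues $-(y_i-y_j)^2/4$, and it is parallel along geodesics; see [12, Chapter XII] for this geometry. By the Jacobi equation, the Hessian of $h$ at $X$ has eigenvalues $x\coth x$, where $x=\frac12|\log\mu_i(X)-\log\mu_j(X)|$. They lie in the interval
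$$\big[\,1,\ 1+\tfrac12\log\kappa(X)\,\big].\tag{7.1}$$
The next estimate depends neither on $n$ nor on the condition number of $X$.

**Proposition 7.1** *For all $X,Y\in M$,*
$$\tfrac12d^2(X,Y)\le D_h(X,Y)\le\big(4+3\log\kappa(Y)\big)\,\tfrac12d^2(X,Y).$$

**Proof.** The first inequality follows from (7.1).

Put $r=\log\kappa(Y)$. Multiplying $X$ and $Y$ by the same positive scalar changes neither $d$ nor $D_h$, so we may assume that $\|\log Y\|_{\rm op}=r/2$. Write $X=Y^{1/2}e^WY^{1/2}$, so that $\|W\|=d(X,Y)$.

Split $W=W_0+W_1$ spectrally, with $W_0$ carrying the eigenvalues in $[-1,1]$ and $W_1$ the others. The trace norm of $W_1$ is at most $\|W\|^2$. Put $X_0=Y^{1/2}e^{W_0}Y^{1/2}$. On the geodesic from $Y$ to $X_0$, the logarithm of the condition number is at most $r+2$. By (7.1),
$$D_h(X_0,Y)\le(1+r/4)\|W\|^2 .$$

Let $C=Y^{1/2}e^{W/2}$ and $U=\log(C^TC)$. The geodesic $s\mapsto Ce^{sW_1}C^T$ passes through $X_0$ at $s=-1$ and through $X$ at $s=0$. By convexity and (6.5), $h(X)-h(X_0)\le\operatorname{tr}(UW_1)$.

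The matrix $U$ has the eigenvalues of $\log X$. By Lemma 2.1, we can write $U=U'+U''$, where $U'$ has the eigenvalues of $\log Y$ and $\|U''\|\le\|W\|$. By (6.6),
$$D_h(X,Y)-D_h(X_0,Y)\le\operatorname{tr}\big((U'-\log Y)W_1\big)+\operatorname{tr}(U''W_1)\le(r+1)\|W\|^2 .$$
Thus $D_h(X,Y)\le(2+5r/4)\|W\|^2$, which implies the second inequality. ■

**Theorem 7.1** *Let $h=\frac12d^2(I,\cdot)$, and consider points $Y$ with $\kappa(Y)\le\kappa$.*

*i. For every convex $f\ge0$ and every $\lambda>0$, the minimizer of $f+\frac\lambda2d^2(\cdot,Y)$ minimizes $f+\lambda D_h(\cdot,Y)$ within the factor $4+3\log\kappa$.*

*ii. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $\kappa$, the factor $c\log\kappa/(\log\log\kappa)^2$ is NP-hard.*

**Proof.** By Proposition 7.1, the second function in **i** lies between the first one and $4+3\log\kappa$ times the first one. This proves **i**.

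For **ii**, replace $\kappa$ by $\lfloor\sqrt\kappa\rfloor^2$ and apply Proposition 6.1 with $\varepsilon=1/\lceil\log\kappa\rceil$. Then $\Lambda=\log\kappa$ and $\omega=O((\log\log\kappa)^2)$, so $\theta=O((\log\log\kappa)^2/\log\kappa)$. ■

## 8 Examples

**Example 8.1** The other examples of [15], on $\mathbb R^n$, the positive orthant and the open hypercube, are isometric to Euclidean space. In isometric coordinates $D_h$ is an ordinary Bregman distance. So (1.1) is a convex problem for every convex $f$ and every Bregman function $h$, and Corollary 6.1 has no analogue there.

**Example 8.2** Let $h(X)=\operatorname{tr}X+\operatorname{tr}X^{-1}$, so that $\psi(s)=2\cosh s$. This kernel is convex both geodesically and in the usual sense. Nevertheless, by Theorem 6.2, every constant factor is NP-hard.

**Example 8.3** Let $h(X)=\operatorname{tr}X-\log\det X-n$, so that $\psi(s)=e^s-1-s$. This kernel does not satisfy the level set condition of [15], but Section 6.2 does not need that condition. By (6.6),
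$$D_h(X,Y)=\operatorname{tr}\big(Y(\tilde X-I-\log\tilde X)\big).$$
Since $\tilde X-I-\log\tilde X\succeq0$, this lies between $\mu_n(Y)h(\tilde X)$ and $\mu_1(Y)h(\tilde X)$. The function $X\mapsto h(\tilde X)$ is convex, so solving one convex problem gives a $\kappa(Y)$-step.

On the other hand, Proposition 6.1 with $\varepsilon=2/\kappa$ has $\Lambda=\kappa-1$ and $\omega=O(\log\kappa)$. So, for large fixed $\kappa$, a factor of order $\kappa/\log\kappa$ is NP-hard on instances with $\kappa(Y)\le\kappa$.

## 9 Conclusion and Future Works

On positive definite matrices of order at least five, no Bregman function with zone $M$ makes the step (1.1) tractable in the worst case in the projection oracle model. This is so even for convex problems that a single metric projection solves. For the kernel $\frac12d^2(I,\cdot)$, no polynomial time algorithm improves on the approximation guarantee of the classical step by more than a factor $O((\log\log\kappa)^2)$, unless P = NP.

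Several questions remain. Theorem 6.1 is exponential in $n$, while $M$ has dimension $n(n+1)/2$. We do not know whether a bound exponential in $n^2$ holds for every $h$ at inverse polynomial accuracy $\alpha$. We have not treated orders below five or proper zones. The cost of finding the stationary points used in [14] is also left open.
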